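\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of a Corrected Test for Two-Agent Fault Diagnosis with Transmission Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits $K^T$-codiagnosability, the property that every fault of a finite automaton is diagnosed within $K$ steps by one of two agents that exchange observations with bounded delay.
Wang, Baldi, Yu and Yin characterized this property by a diagnosis function on a product of delay recorders.
We give a short proof of their characterization for a corrected construction, with the same diagnosis function and no additional assumption on the system.
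A correction is unavoidable: for the construction as printed, each of the two implications fails on an automaton with at most six states.
The corrected construction replaces an observer-based selection of transitions by one synchronization rule, and the proof cuts a path at the last use of that rule.
The test takes time polynomial in the size of the automaton and in the values of $K$ and of the delay bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fault diagnosis in discrete event systems (DES) asks whether an unobservable fault can be inferred from the observable events soon after it occurs \cite{sampath}.
When several agents observe the system without communicating, the relevant property is codiagnosability \cite{debouk}.
Such properties are usually verified by running copies of the system side by side, in search of a faulty string and healthy strings that look alike \cite{jiang,yoo,cassez}.

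Delays make it harder to say which strings look alike.
Qiu and Kumar \cite{qiu} studied agents that forward their observations with bounded delay, and added models of the channels to the system.
Hou et al.\ \cite{hou} gave verifiers of size polynomial in the delay bounds, for agents that receive all their observations through a delayed channel.
Wang, Baldi, Yu and Yin \cite{wang} introduced $K^T$-codiagnosability, where each agent sees its own events at once and those of the other agent late; they considered a single observation site in \cite{wang2}.
The main result of \cite{wang}, its Theorem~1, states that $K^T$-codiagnosability holds exactly when a diagnosis function $\psi$ is healthy on all states of a certain $M$-machine.
That machine is built from delay recorders, which rely on a subset construction to mark transitions and on two passes to prune the marks.
The proof has to follow the marks through all these steps.

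The purpose of this note is a simpler proof.
The theorem cannot be proved as printed, because both of its implications are false for the printed construction (cf.\ Proposition~\ref{prop}).
We prove the same equivalence, for the same systems and the same function $\psi$, after three changes to the construction (cf.\ Theorem~\ref{thm}):
no transition is marked;
the $M$-machine gets one more rule, which lets its two components execute a transmitted event together;
and the states of the intermediate machine are not merged.
The subset construction and the pruning disappear, together with the case analysis that they require.
What remains is one lemma on a counter and one lemma on paths, the latter applied once for each agent.

The counter, the two-stage layout and the function $\psi$ are taken from \cite{wang}, and the $M$-machine goes back to \cite{rudie}.
Matching observations up to some point and then only counting the remaining steps is also the idea behind the verifiers of \cite{hou}.
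Our contributions are the added rule, the resulting proof and the counterexamples.
The proof of Theorem~\ref{thm} uses no result from these works.

Sections~\ref{sec:pre} and~\ref{sec:diag} fix the notation and recall the property.
Section~\ref{sec:ver} gives the construction, the proof and the counterexamples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $E$ be a finite set of events, $\epsilon$ the empty string, $|s|$ the length of $s\in E^*$ and $\overline{s}$ the set of its prefixes.
An automaton $B$ has finitely many states, a set of initial states, and transitions $q\xrightarrow{e}p$ with $e\in E\cup\{\epsilon\}$; it may be nondeterministic.
A string $s$ \emph{reaches} $q$ if some path from an initial state to $q$ spells $s$.
The strings that reach some state form the language $\mathcal{L}(B)$.
In every construction, states that no string reaches are discarded.

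The system is an automaton $G$ with state set $X$ and no $\epsilon$-transitions.
Its observable events form a set $E_o\subseteq E$, and $f\in E\setminus E_o$ is the fault.
In \cite{wang}, $\mathcal{L}(G)$ is assumed to be live; we do not need this.
For $E'\subseteq E$, the projection $P_{E'}$ erases the events outside $E'$, and
\begin{equation}\label{eq:zeta}
\begin{split}
\zeta^n_{E'}(s)=\{u\in\overline{s}\mid{}&\exists t\in\overline{s}:\ |t|\geq|s|-n,\\
&P_{E'}(u)=P_{E'}(t)\}.
\end{split}
\end{equation}

The \emph{$M$-machine} $\mathcal{M}_{E'}(B)$ runs two copies of $B$.
Its states are pairs $z=(I_1(z),I_2(z))$ of states of $B$, and the pairs of initial states are initial.
For $e\in E\cup\{\epsilon\}$, it has the following moves.
\begin{enumerate}
\item If $e\in E'$, both components take an $e$-transition; the move is labeled $e$.
\item If $e\notin E'$, the first component alone takes an $e$-transition; the move is labeled $e$.
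\item If $e\notin E'$, the second component alone takes an $e$-transition; the move is labeled $\epsilon$.
\end{enumerate}
A path therefore spells the string executed by its first component.

\subsection{Illustrative example}

\begin{example}[System models]\label{ex:models}
We use two live deterministic systems, both with initial state $0$.
The system $G_1$ has $E_o=\{e_1,e_2\}$, an unobservable event $\sigma$, and transitions
\[
0\xrightarrow{e_1,\,\sigma}1\xrightarrow{e_2}2\xrightarrow{\sigma}2,\qquad
0\xrightarrow{f}3\xrightarrow{e_2}4\xrightarrow{e_1}5\xrightarrow{\sigma}5.
\]
The system $G_2$ has $E_o=\{e_1,e_2,e_3\}$ and transitions
\[
0\xrightarrow{e_2,\,e_3}1\xrightarrow{e_1}1,\qquad
0\xrightarrow{f}2\xrightarrow{e_2}3\xrightarrow{e_1}4\xrightarrow{e_1}4.
\]
An arrow with two labels stands for two transitions.
\hfill$\Box$
\end{example}

\section{Distributed Diagnosability}\label{sec:diag}

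This section recalls the setting of \cite{wang}.

\subsection{Distributed Observation}

Two agents $a_1,a_2$ observe the events in $E_1,E_2$, where $E_o=E_1\cup E_2$ and the two sets may overlap.
For $a_i$, we call the events in $E_i$ \emph{local} and those in $E_o\setminus E_i$ \emph{remote}.
A remote event is received within
\[
\tau=\lceil|a_1a_2|/T\rceil
\]
steps, where $|a_1a_2|\geq0$ is the distance between the agents and $T>0$ is the transmission efficiency.
We write $s\sim_i s'$ if $P_{E_i}(s)=P_{E_i}(s')$ and
\begin{equation}\label{eq:sim}
P_{E_o}\big(\zeta^\tau_{E_o\setminus E_i}(s)\big)\cap P_{E_o}\big(\zeta^\tau_{E_o\setminus E_i}(s')\big)\neq\emptyset.
\end{equation}
Since $s\in\zeta^\tau_{E_o\setminus E_i}(s)$, strings with the same projection on $E_o$ are always related.
In particular, $s\sim_i s$.

\subsection{$K^T$-codiagnosability}

Fix an integer $K\geq0$.
If $f$ does not occur in $s$, we call $s$ \emph{healthy} and set $\Delta(s)=-1$.
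Otherwise $\Delta(s)=\min\{K,m\}$, where $m$ is the number of events after the first $f$.
A string $s$ is \emph{ambiguous} for $a_i$ if $s\sim_i s'$ for some healthy $s'\in\mathcal{L}(G)$.

\begin{definition}[$K^T$-codiagnosability {\cite[Def.~3]{wang}}]\label{def}
The language $\mathcal{L}(G)$ is $K^T$-codiagnosable w.r.t.\ $f$ if no $s\in\mathcal{L}(G)$ with $\Delta(s)=K$ is ambiguous for both agents.
\end{definition}

\begin{example}[$K^T$-codiagnosability]\label{ex:codiag}
For the systems in Example~\ref{ex:models}, let $E_1=\{e_1\}$, $E_2=E_o\setminus E_1$, $K=2$ and $\tau=1$.

In $G_1$, the strings with $\Delta(s)=2$ are $s=fe_2e_1\sigma^n$, $n\geq0$.
Every member of $\zeta^1_{\{e_2\}}(s)$ contains $e_2$, so its projection on $E_o$ starts with $e_2$.
A healthy string $s'$ with $P_{E_1}(s')=e_1$ starts with $e_1$, so (\ref{eq:sim}) fails for $i=1$.
Hence $s$ is not ambiguous for $a_1$, and $\mathcal{L}(G_1)$ is $K^T$-codiagnosable.

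In $G_2$, the strings $fe_2e_1$ and $e_2e_1$ have the same projection on $E_o$.
Hence $\mathcal{L}(G_2)$ is not $K^T$-codiagnosable.
\hfill$\Box$
\end{example}

\section{Verification of Distributed Diagnosability}\label{sec:ver}

We first build a machine that tracks the relation $\sim_i$, and then use it once for each agent.

\subsection{Delay Recorder}

The \emph{delay value} of $a_i$ is a counter in $\{0,\dots,\tau,\infty\}$ that starts to run down at the first remote event.
Let $\rho_i(c,\epsilon)=c$ and, for $e\in E$,
\begin{equation}\label{eq:rho}
\rho_i(c,e)=
\begin{cases}
\infty, & c=\infty,\ e\notin E_o\setminus E_i;\\
\tau, & c=\infty,\ e\in E_o\setminus E_i;\\
\max\{0,c-1\}, & c<\infty.
\end{cases}
\end{equation}
We extend $\rho_i$ to strings event by event.

\begin{lemma}\label{lem:cut}
We have $s\sim_i s'$ if and only if there are factorizations $s=uv$ and $s'=u'v'$ such that
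\begin{equation}\label{eq:cut}
\begin{gathered}
P_{E_o}(u)=P_{E_o}(u'),\qquad P_{E_i}(v)=P_{E_i}(v'),\\
\rho_i(\infty,v)>0,\qquad\rho_i(\infty,v')>0.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Let $s=uv$, and let $w$ be the longest prefix of $v$ without remote events.
The longest prefix of $s$ with the same projection on $E_o\setminus E_i$ as $u$ is $uw$.
So $u\in\zeta^\tau_{E_o\setminus E_i}(s)$ if and only if $|v|-|w|\leq\tau$.
This is equivalent to $\rho_i(\infty,v)>0$, because that value is $\infty$ if $w=v$, and $\max\{0,\tau+1-(|v|-|w|)\}$ otherwise.
Thus (\ref{eq:sim}) says that some factorizations satisfy the first equality and both inequalities in (\ref{eq:cut}).
For such factorizations $P_{E_i}(u)=P_{E_i}(u')$, so $P_{E_i}(s)=P_{E_i}(s')$ is equivalent to $P_{E_i}(v)=P_{E_i}(v')$.
\end{proof}

The \emph{delay recorder} $\mathcal{R}_i(B)$ attaches this counter to an automaton $B$.
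Its states are pairs $x=(q,c)$, and we write $|x|_i=c$.
The state $(q,\infty)$ is initial if $q$ is initial.
Each transition $q\xrightarrow{e}p$ of $B$ gives the transitions $(q,c)\xrightarrow{e}(p,\rho_i(c,e))$.

The machine $\mathcal{M}^+_{E_i}(\mathcal{R}_i(B))$ is the $M$-machine $\mathcal{M}_{E_i}(\mathcal{R}_i(B))$ with one more rule.
\begin{enumerate}
\setcounter{enumi}{3}
\item If $e$ is remote for $a_i$, and $q\xrightarrow{e}p$ and $q'\xrightarrow{e}p'$ in $B$, there is a move
\[
\big((q,\infty),(q',\infty)\big)\xrightarrow{e}\big((p,\infty),(p',\infty)\big).
\]
\end{enumerate}
Intuitively, a remote event is either matched by rule~4, or left unmatched by rule~2 or~3.
An unmatched event must still be in transit at the end of the string, and the counter checks this.

\begin{lemma}\label{lem:path}
Let $q,q'$ be states of $B$ and $s\in E^*$.
The following are equivalent.
\begin{itemize}
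\item[(a)] In $\mathcal{M}^+_{E_i}(\mathcal{R}_i(B))$, $s$ reaches $((q,c),(q',c'))$ for some $c,c'>0$.
\item[(b)] In $B$, $s$ reaches $q$, and some $s'$ with $s\sim_i s'$ reaches $q'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b).
The two components of the path follow paths of $B$ to $q$ and $q'$, spelling $s$ and some $s'$.
Cut the path just after its last use of rule~4, or at its start if that rule is not used.
This gives $s=uv$ and $s'=u'v'$.
Both delay values are $\infty$ at the cut, and a finite value never returns to $\infty$.
So no remote event was executed alone before the cut, whence $P_{E_o}(u)=P_{E_o}(u')$.
After the cut only rules 1--3 are used, whence $P_{E_i}(v)=P_{E_i}(v')$, $c=\rho_i(\infty,v)$ and $c'=\rho_i(\infty,v')$.
Lemma~\ref{lem:cut} gives $s\sim_i s'$.

(b)$\Rightarrow$(a).
Take paths of $B$ for $s$ and $s'$, and split them according to (\ref{eq:cut}).
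Run the parts spelling $u$ and $u'$ side by side, using rule~1 for local events, rule~4 for remote events, and rules 2 and~3 for all other transitions.
This is possible because $P_{E_o}(u)=P_{E_o}(u')$, and it keeps both delay values at $\infty$.
Then run the remaining parts by rules 1--3, which is possible because $P_{E_i}(v)=P_{E_i}(v')$.
The final values are $\rho_i(\infty,v)>0$ and $\rho_i(\infty,v')>0$.
\end{proof}

\subsection{Verification of $K^T$-codiagnosability}

The \emph{fault automaton} $\hat G$ is the product of $G$ with the counter $\Delta$.
It generates $\mathcal{L}(G)$, and each state $\hat x$ reached by $s$ carries the fault count $|\hat x|_f=\Delta(s)$.
Let $\{i,k\}=\{1,2\}$, and define
\begin{equation}\label{eq:stages}
\hat{\mathcal{R}}_i=\mathcal{M}^+_{E_i}(\mathcal{R}_i(\hat G)),\qquad
\mathcal{R}_{i,k}=\mathcal{R}_k(\hat{\mathcal{R}}_i).
\end{equation}
A recorder state $(q,c)$ inherits the fault count of $q$ and its label, if it has one.
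A state $z$ of $\hat{\mathcal{R}}_i$ has the fault count $|z|_f=|I_1(z)|_f$.
Its label is $|z|_d=F$ if
\begin{equation}\label{eq:vci}
\begin{gathered}
|I_1(z)|_f=K,\qquad|I_2(z)|_f=-1,\\
|I_1(z)|_i>0,\qquad|I_2(z)|_i>0,
\end{gathered}
\end{equation}
and $|z|_d=H$ otherwise.
Let $Z_{i,k}$ be the state set of $\mathcal{M}^+_{E_k}(\mathcal{R}_{i,k})$.
For $z\in Z_{i,k}$, the \emph{diagnosis function} is $\psi(z)=F$ if
\begin{equation}\label{eq:vck}
\begin{gathered}
|I_1(z)|_d=F,\qquad|I_2(z)|_f=-1,\\
|I_1(z)|_k>0,\qquad|I_2(z)|_k>0,
\end{gathered}
\end{equation}
and $\psi(z)=H$ otherwise.
These are the conditions $\mathcal{VC}_i$ and $\mathcal{VC}_k$ of \cite{wang}, with a single delay value for each agent.

\begin{theorem}\label{thm}
Let $G$ be a finite, possibly nondeterministic system with fault $f$, observed by two agents with event sets $E_1$ and $E_2$.
Let $K\geq0$ and $T>0$, and let $Z_{i,k}$ be the state set of $\mathcal{M}^+_{E_k}(\mathcal{R}_{i,k})$, with $\mathcal{R}_{i,k}$ as in (\ref{eq:stages}).
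Then $\mathcal{L}(G)$ is $K^T$-codiagnosable w.r.t.\ $f$ if and only if
\begin{equation}\label{eq:test}
\forall z\in Z_{i,k},\quad\psi(z)=H.
\end{equation}
\end{theorem}

\begin{proof}
Along a path of $\hat{\mathcal{R}}_i$ that spells $s$, the first component follows a path of $\hat G$ that spells $s$.
Conversely, every $s\in\mathcal{L}(G)$ is spelled in $\hat{\mathcal{R}}_i$, by Lemma~\ref{lem:path} and $s\sim_i s$.
So $\hat{\mathcal{R}}_i$, like $\hat G$, generates $\mathcal{L}(G)$, and its states reached by $s$ have fault count $\Delta(s)$.

Fix $s\in\mathcal{L}(G)$.
By Lemma~\ref{lem:path} for $\hat G$ and $a_i$, the string $s$ reaches a state of $\hat{\mathcal{R}}_i$ labeled $F$ if and only if $\Delta(s)=K$ and $s$ is ambiguous for $a_i$.
By Lemma~\ref{lem:path} for $\hat{\mathcal{R}}_i$ and $a_k$, it reaches some $z\in Z_{i,k}$ with $\psi(z)=F$ if and only if it reaches a state of $\hat{\mathcal{R}}_i$ labeled $F$ and is ambiguous for $a_k$.
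Every $z\in Z_{i,k}$ is reached by a string of $\mathcal{L}(G)$.
Hence (\ref{eq:test}) fails exactly when some $s\in\mathcal{L}(G)$ with $\Delta(s)=K$ is ambiguous for both agents.
\end{proof}

\begin{remark}[Complexity analysis]
The automaton $\hat G$ has at most $|X|(K+2)$ states.
A recorder multiplies the number of states by at most $\tau+2$, and an $M$-machine at most squares it.
Hence
\[
|Z_{i,k}|\leq|X|^4(K+2)^4(\tau+2)^6,
\]
and (\ref{eq:test}) is decided by a graph search in time polynomial in $|X|$, $|E|$, $K$ and $\tau$.
The worst-case bound given in \cite[Remark~2]{wang} is exponential in the number of states.
\end{remark}

\begin{example}[Verifying $K^T$-codiagnosability]
Continue Example~\ref{ex:codiag} with $(i,k)=(1,2)$, and let the first component execute $fe_2e_1$.
In $G_1$, if $e_2$ is executed alone, the first delay value is $0$ after $e_1$.
If $e_2$ is matched by rule~4, the second component can match $e_1$ only on the faulty branch.
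So no state is labeled $F$, and (\ref{eq:test}) holds.
In $G_2$, the healthy string $e_2e_1$ matches both events in both stages.
All delay values stay at $\infty$, and (\ref{eq:test}) fails.
\hfill$\Box$
\end{example}

\subsection{Limits of the Original Construction}

We now show why the construction had to change.
Line numbers refer to Algorithm~1 in the arXiv version of \cite{wang}.
In its line~36 we read $X_i$, which is still empty at that point, as $\hat X$.

The original test uses rules 1--3 only.
After the first stage, it merges states that have the same first component and label, and drops the $\epsilon$-moves.
Its recorder consists of copies of the input automaton, which we call \emph{layers}, and (\ref{eq:vci}), (\ref{eq:vck}) compare states of the same layer.
Layer $j$ has a set $T_i^j$ of marked remote transitions.
A marked transition resets the delay value to $\infty$, and all others follow (\ref{eq:rho}).
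The initial value is $\infty$ in layer~1 and $0$ in the other layers.

A \emph{confusing pair} is a state of the $M$-machine of the input automaton, w.r.t.\ $E_i$, with fault counts $K$ and $-1$; in the second stage, the label $F$ replaces the count $K$.
We need the following facts about the choice of the layers.
\begin{itemize}
\item Line~2 runs a subset construction along local and unobservable events, and collects the visited states in $X_i^1$.
For each visited subset and each enabled remote event, the set of corresponding transitions is put in $Y_i^1$.
Initially $T_i^1=\emptyset$.
A set $y\in Y_i^j$ opens a new layer when both members of a confusing pair are accessible from its targets.
The new layer marks $y$ and is explored in the same way from these targets.
\item Lines 3--9 keep layer $j$ if $X_i^j$ contains both members of a confusing pair, or if its two members are accessible from two different target sets in $Y_i^j$.
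They delete the layer if $X_i^j$ contains no such pair and $|Y_i^j|=1$; the last layer then takes its index.
\item Lines 11--20 skip, and thereby discard, every layer $j\geq2$ with $Y_i^j=\emptyset$ (cf.\ line~12).
\end{itemize}

\begin{proposition}\label{prop}
Take the data of Example~\ref{ex:codiag} and $(i,k)=(1,2)$.
The test of \cite[Theorem~1]{wang} rejects $G_1$, whose language is $K^T$-codiagnosable, and accepts $G_2$, whose language is not.
\end{proposition}

\begin{proof}
In both systems the state determines the fault count, so we identify $\hat G$ with $G$.

First, consider $G_1$.
The confusing pairs for $a_1$ are $(5,1)$ and $(5,2)$.
Line~2 gives $X_1^1=\{0,1,3\}$ and $Y_1^1=\{y\}$, where $y=\{1\xrightarrow{e_2}2,\ 3\xrightarrow{e_2}4\}$.
It opens a second layer with $T_1^2=y$, $X_1^2=\{2,4,5\}$ and $Y_1^2=\emptyset$.
Lines 3--9 delete the first layer and keep the second, which becomes layer~1.
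Both $e_2$-transitions are now marked, so all delay values are $\infty$.
The strings $fe_2e_1$ and $e_1e_2$ thus lead to a pair satisfying (\ref{eq:vci}).
After merging, we obtain $G_1$ with state $5$ split into $5_F$ and $5_H$ according to the label, both being $e_1$-successors of $4$.

For $a_2$, the only confusing pair is $(5_F,2)$.
The family $Y_2^1$ has two members, with target sets $\{1\}$ and $\{5_F,5_H\}$.
Neither opens a layer, and lines 3--9 keep layer~1, so nothing is marked.
The string $fe_2e_1$ reaches $5_F$ with value $1$, and the healthy string $\sigma e_2$ reaches $2$ with value $\infty$.
They have the same projection on $E_2$, so $\psi$ takes the value $F$.

Now consider $G_2$.
The only confusing pair for $a_1$ is $(4,1)$.
The family $Y_1^1$ has two members, with target sets $\{1,3\}$ and $\{1\}$.
The first opens a layer with $X_1^2=\{1,3,4\}$ and $Y_1^2=\emptyset$.
Lines 3--9 keep both layers, and line~12 discards the second.
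Nothing is marked, so state $4$ is reached only with value $0$.
No state is labeled $F$, and $\psi$ is identically $H$.
\end{proof}

The proof in \cite{wang} asserts that two prefixes ending in transitions marked in the same layer have the same projection on $E_o$.
In $G_1$, this fails for $fe_2$ and $e_1e_2$.
Rule~4 enforces the equality by construction.

\begin{remark}[Other marks do not suffice]
Add the transition $4\xrightarrow{\sigma}5$ to $G_1$.
Then $fe_2\sigma$ is ambiguous for $a_1$, while $fe_2e_1$ is still not.
Choose any layers and any marks on the remote transitions, and use rules 1--3 only.
Suppose that $fe_2\sigma$ satisfies (\ref{eq:vci}) together with a healthy string $s'$.
Replace the first $\sigma$ of $s'$ by $e_1$, or take $e_1$ if $s'=\epsilon$.
The delay values are unchanged, so $fe_2e_1$ satisfies (\ref{eq:vci}) together with the new string.
Hence no marking makes (\ref{eq:vci}) select exactly the ambiguous strings with $\Delta(s)=K$.
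\end{remark}

\begin{remark}[States must not be merged]
Let $E_1=\{e_1,e_1'\}$, $E_2=\{e_2,e_2'\}$ and $K=\tau=3$.
Let $G$ generate the prefixes of $e_1e_2\sigma^*$, $fe_1e_2'\sigma^*$ and $fe_1'e_2\sigma^*$, with $fe_1e_2'$ and $fe_1'e_2$ reaching the same state.
The primed events reveal the fault, so the language is $K^T$-codiagnosable.
In $\hat{\mathcal{R}}_1$, the strings $fe_1e_2'$ and $fe_1'e_2$ reach states with the same first component and the label $H$.
Merging them would pass the label $F$ from $fe_1e_2'\sigma$ to $fe_1'e_2\sigma$.
The latter string is ambiguous for $a_2$, so the test would reject $G$.
\end{remark}

\section{Conclusion}\label{sec:con}

The characterization of $K^T$-codiagnosability in \cite{wang} fails for the printed construction.
It holds for all finite systems with two agents once the marking of transitions is replaced by one synchronization rule and no states are merged.
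The corrected test has polynomial size, and its proof rests on a single cut of a path.
Networks in which an agent receives events from several senders with different delay bounds are not treated here.

\end{document}
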